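# Sharp integrability thresholds for the dual optimizer under ratio-type periodic evaluation with convex trading constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much exponential integrability can be required of the dual optimizer in the periodic portfolio problem of Wang, Yan and Yu. The model has one stochastic factor, a bounded Sharpe ratio, convex constraints, and utility $x^\alpha h(y)/\alpha$ with a continuous weight $m\le h\le1$. Their duality theory places the optimizer in a class defined by Novikov's condition, an exponential moment of order $1/2$. We show that it can lie outside this class. The supremum of the orders valid throughout their model class is exactly $1/8$ for $\alpha\ge-1$, and $|\alpha|/(2(1-\alpha)^2)$ for $\alpha<-1$. For larger orders we find the exact threshold on $m$ in two settings. The first is the worst case over all constraints, for pure return evaluation with bounded factor volatility and a Lipschitz interest rate. The second is any single market with compact constraints, bounded Lipschitz asset coefficients and constant factor volatility. There, under pure return evaluation, one explicit smooth weight attains the threshold.

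## 1 Introduction

Fund managers are appraised at regular dates, and each appraisal resets the benchmark for the next. Tse and Zheng (2023) modelled this by summing utilities of wealth differences over an infinite horizon. Wang, Yan and Yu (2023, 2024a) replaced differences by ratios. In Wang, Yan and Yu (2024b), cited below as [WYY], they combined the ratio criterion with a stochastic factor and convex trading constraints.

The method of [WYY] reduces the problem to one period and solves that period by duality. Following Cvitanić and Karatzas (1992) and Castañeda-Leyva and Hernández-Hernández (2005), one process $\nu$ prices the constraint and another, $\eta$, prices unhedgeable risk. The modified Sharpe ratio $\theta^\nu$ and the process $\eta$ are each required to satisfy Novikov's condition. Proposition 5.4 of [WYY] asserts that the dual problem has a minimizer in this class, and the optimal wealth in their Theorem 6.1 is built from it.

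Earlier work controls the dual optimizer in other ways. For power utility, Hu, Imkeller and Müller (2005) obtain BMO bounds, which give an exponential moment of some small order. Without constraints, Kramkov and Weston (2016) find a sharp Muckenhoupt condition for the optimizer to be a true martingale. Frei, Mocha and Westray (2012) find a sharp condition on an unbounded Sharpe ratio for the associated BSDE to have a bounded solution. Here the Sharpe ratio is bounded, and we ask for the exact integrability of the optimizer itself. We know of no earlier answer.

Replace $1/2$ in Novikov's condition by a number $c>0$. Let $\gamma\in[0,1]$ be the relative performance parameter, so that $\gamma=1$ evaluates pure returns. We prove three results.

1. Under the assumptions of [WYY], the dual problem is always attained if $c<c_\alpha$, where
$$c_\alpha=\frac18\quad(\alpha\ge-1),\qquad c_\alpha=\frac{|\alpha|}{2(1-\alpha)^2}\quad(\alpha<-1).\tag{1.1}$$
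For every $c>c_\alpha$ there is a counterexample with $\gamma=1$.

2. Take $\gamma=1$, bounded factor volatility and a Lipschitz interest rate. The worst-case threshold for $\log(1/m)$ over all such markets and all constraints is an explicit integral. At $c=1/2$ it equals
$$\frac{2\pi}{\sqrt3}-\frac2{\sqrt3}\arctan\frac{\sqrt3|\alpha|}{2-\alpha}+(1-\alpha)\left|\log\frac{1-\alpha+\alpha^2}{(1-\alpha)^2}\right|.\tag{1.2}$$

3. Fix a market with compact constraints, bounded Lipschitz asset coefficients and constant factor volatility. Let $q$ be its correlation vector and $\omega=\max(|q|^2,1-|q|^2)$. For $\gamma=1$, the Novikov class contains a minimizer for every weight if and only if
$$m>\exp\big(-2\pi/\sqrt{4\omega-1}\big).$$
Sufficiency holds for all $\gamma$. For $\gamma<1$, attainment fails strictly below the threshold when $|q|<1$ and the discount rate is large.

In particular, Proposition 5.4 of [WYY] is false as stated. The one-period optimal portfolio still exists, and there is no duality gap.

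Several of our tools are borrowed. Brownian exit times are the classical source of infinite exponential moments; see Kazamaki (1994, Lemma 1.3) and Frei, Mocha and Westray (2012). The number $1/8$ is the classical first-passage exponent for drift $-1/2$. Our upper bounds use a special function in the manner of Burkholder (1984). Our second example encodes martingale steps in widely separated frequencies, an idea of Bourgain (1983).

The new mechanism is that the logarithm of the opportunity process drifts differently when the constraint binds and when it is slack. Alternating between these regimes is worse than staying in either. We construct a one-factor market with Lipschitz coefficients in which the optimal portfolio performs the worst alternation.

Section 2 sets up the problem, and Section 3 reduces dual attainment to a moment condition. Sections 4 and 5 prove the upper and lower bounds. Section 6 collects the main theorems, and Section 7 evaluates the constants. Two technical proofs are in the appendix.

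## 2 Market Model and Problem Formulation

Let $W=(W_1,W_2)$ be a Brownian motion in $\mathbb R^n\times\mathbb R$, with its augmented filtration. Fix $q\in\mathbb R^n$ with $|q|\le1$, and put $\bar q=(q,\sqrt{1-|q|^2})$ and $\bar W=\bar q\cdot W$. The factor satisfies
$$dY_t=b(Y_t)\,dt+\beta(Y_t)\,d\bar W_t,\qquad Y_0=y.$$
The interest rate $r$, mean return $\mu$, volatility $\sigma$ and Sharpe ratio $\theta=\sigma^{-1}(\mu-r\mathbf 1)$ are functions of $Y_t$. A portfolio is a predictable, pathwise square-integrable process $\pi$ with values in a set $K$. With $\phi=\sigma^{\mathsf T}\pi$, its wealth obeys
$$dX_t/X_t=(r+\phi_t\cdot\theta)\,dt+\phi_t\cdot dW_{1t}.$$

Let $\alpha\in(-\infty,0)\cup(0,1)$ and $\gamma\in[0,1]$, and write
$$p=\alpha(1-\gamma),\qquad R=1-\alpha,\qquad a=1/R.$$

**Assumption 1** (in force throughout). The functions $r,\mu,\sigma,b,\beta$ are $C^1$, the last four are Lipschitz, and $\beta$ never vanishes. Moreover $\sigma\sigma^{\mathsf T}$ is uniformly positive definite, $|\theta|^2\le M_0$ and $0<\underline r\le r\le\bar r$. The set $K$ is closed and convex and contains $0$. The weight $h$ is continuous with $m\le h\le1$, where $m\in(0,1)$. The discount rate satisfies $\rho>\zeta(p)\vee0$, where $\zeta(s)=\bar rs+sM_0/(2(1-s))$.

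These are the assumptions of [WYY]. Their requirement that $\delta(\nu)=\sup_{\pi\in K}(-\pi\cdot\nu)$ be bounded below is equivalent to $0\in K$. They also assume $\delta$ continuous on its domain. We do not need this, and it holds in our examples. Some results use one of two further assumptions.

**Assumption 2.** $\beta$ is bounded and $r$ is Lipschitz.

**Assumption 3.** $\beta$ is constant, $r,\mu,\sigma$ are bounded and Lipschitz, and $K$ is compact.

With evaluation period $\tau>0$ and benchmark rate $\kappa$, the manager maximizes
$$\mathbb E\sum_{i\ge1}\frac{e^{-\rho i\tau}}{\alpha}\left(\frac{X_{i\tau}}{(e^{\kappa\tau}X_{(i-1)\tau})^\gamma}\right)^{\alpha}h(Y_{i\tau}).$$
For $X_0=1$ and $A\in C_b^+(\mathbb R)$, define
$$h_A(x,y)=\frac{x^\alpha h(y)+x^pA(y)}\alpha,\qquad \Psi(A)(y)=\alpha e^{-\rho\tau}\sup_\pi\mathbb E\,h_A(X_\tau,Y_\tau).$$
The one-period problem of [WYY] is $V=\sup_\pi\mathbb E\,h_{A^*}(X_\tau,Y_\tau)$, where $A^*=\Psi(A^*)$. We use the fixed-point equation only under Assumption 3, where Lemma 4.3 shows that it has a solution. Elsewhere $A^*$ may be any element of $C_b^+(\mathbb R)$.

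Put $\theta^\nu=\theta+\sigma^{-1}\nu$. A *dual pair* is a progressively measurable $(\nu,\eta)$ with $\int_0^\tau(|\theta^\nu|^2+\delta(\nu)+\eta^2)\,dt<\infty$ a.s. Its deflator is given by
$$dM_t/M_t=-(r+\delta(\nu_t))\,dt-\theta^\nu_t\cdot dW_{1t}+\eta_t\,dW_{2t},\qquad M_0=1.$$
The product $MX$ has drift $-MX(\delta(\nu)+\pi\cdot\nu)\le0$, so it is a supermartingale. For $c>0$ set
$$\mathcal D_c=\Big\{\nu:\ \mathbb E\!\int_0^\tau\!(|\nu|^2+\delta(\nu))\,dt<\infty,\ \ \mathbb E\,e^{c\int_0^\tau|\theta^\nu|^2dt}<\infty\Big\},\qquad \mathcal H_c=\Big\{\eta:\ \mathbb E\,e^{c\int_0^\tau\eta^2dt}<\infty\Big\}.$$
With $\Phi(s,y)=\sup_{x>0}\{h_{A^*}(x,y)-sx\}$, we study
$$\inf_{\lambda>0,\ \nu\in\mathcal D_c,\ \eta\in\mathcal H_c}\ \mathbb E\,\Phi(\lambda M_\tau,Y_\tau)+\lambda.\tag{$\mathrm D_c$}$$
The dual problem of [WYY] is $(\mathrm D_{1/2})$. The letter $C$ denotes constants that may change from line to line.

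## 3 Duality for the Auxiliary Terminal Wealth Problem

We first identify the only possible minimizer and then bound its moments. Existence results of the following kind are standard; compare Larsen and Žitković (2013). Appendix A.1 gives a proof for our setting.

**Proposition 3.1.** *There are a portfolio $\pi^*$, a number $\lambda^*>0$ and a dual pair $(\nu^*,\eta^*)$ such that*
$$\delta(\nu^*)+\pi^*\!\cdot\nu^*=0,\qquad \lambda^*M^*_\tau=\partial_xh_{A^*}(X^*_\tau,Y_\tau),\qquad N:=\lambda^*M^*X^*\text{ is a martingale}.\tag{3.1}$$

Write $\theta^*=\theta^{\nu^*}$ and $u^*=|\theta^*|^2+(\eta^*)^2$. From (3.1),
$$dN=N\psi\cdot dW\ \text{ with }\ \psi=(\phi^*-\theta^*,\eta^*),\qquad \lambda^*M^*_\tau(X^*_\tau)^R\ge m.\tag{3.2}$$

**Proposition 3.2.** *The portfolio $\pi^*$ is optimal, and (3.1) determines $(\lambda^*,\nu^*,\eta^*)$ uniquely. For every $c>0$ the value of $(\mathrm D_c)$ is $V$. It is attained if and only if*
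$$\mathbb E\,e^{c\int_0^\tau|\theta^*|^2dt}<\infty\quad\text{and}\quad\mathbb E\,e^{c\int_0^\tau(\eta^*)^2dt}<\infty.\tag{3.3}$$

*Proof.* Fenchel's inequality and $\mathbb E[M_\tau X_\tau]\le1$ give
$$\mathbb E\,\Phi(\lambda M_\tau,Y_\tau)+\lambda\ge\mathbb E\,h_{A^*}(X_\tau,Y_\tau)$$
for every portfolio, every dual pair and every $\lambda>0$. Under (3.1) there is equality, so both sides equal $V$.

Suppose another triple has dual value $V$. Equality with $X=X^*$ forces $\lambda M_\tau=\lambda^*M^*_\tau$ and $\mathbb E[M_\tau X^*_\tau]=1$. Hence $\lambda MX^*$ is a martingale and equals $N$. Comparing initial values and diffusion coefficients gives $(\lambda,\nu,\eta)=(\lambda^*,\nu^*,\eta^*)$.

Next let $\tau_k$ be the first time, capped at $\tau$, at which $\int_0^\cdot(|\nu^*|^2+\delta(\nu^*)+u^*)\,dt$ reaches $k$. The pair $(\nu^*,\eta^*)\mathbf 1_{[0,\tau_k]}$ lies in $\mathcal D_c\times\mathcal H_c$. Its deflator $M^k$ equals $M^*$ on $\{\tau_k=\tau\}$, and these events increase to an event of probability one.

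If $\alpha<0$, then $\Phi\le0$, and Fatou's lemma shows that the dual values at $\lambda^*$ tend to $V$. If $\alpha>0$, then $0\le\Phi(s,y)\le C(1+s^{-\alpha/R})$. Since $r$ and $\theta$ are bounded and $M^*$ is a supermartingale,
$$\mathbb E[\Phi(\lambda^*M^k_\tau,Y_\tau);\tau_k<\tau]\le C\,\mathbb E[1+(M^*_{\tau_k})^{-\alpha/R};\tau_k<\tau]\le C\,\mathbb E[1+(M^*_{\tau})^{-\alpha/R};\tau_k<\tau].$$
This tends to zero, because $(M^*_\tau)^{-\alpha/R}\le C(X^*_\tau)^\alpha\le CN_\tau$. So $(\mathrm D_c)$ has value $V$, and attainment implies (3.3).

Conversely, assume (3.3). Then $\mathbb E\int|\nu^*|^2dt<\infty$, since $\sigma$ has linear growth and $\sup_t|Y_t|$ has all moments. Also, by (3.2),
$$\mathbb E\int_0^\tau\delta(\nu^*)\,dt\le-\mathbb E\log M^*_\tau\le C+R\,\mathbb E(\log X^*_\tau)_+,$$
which is finite by (A.1). Thus $(\nu^*,\eta^*)\in\mathcal D_c\times\mathcal H_c$. ∎

Note that $2c_\alpha=\max_{0\le g\le a}g(1-g)$.

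**Proposition 3.3.** *If $0<c<c_\alpha$, then $\mathbb E\exp(c\int_0^\tau u^*dt)<\infty$.*

*Proof.* Choose $g\in(0,a)$ with $g(1-g)\ge2c$, and put $s=gR\in(0,1)$. By (3.1), $\phi^*\!\cdot\theta^*=\phi^*\!\cdot\theta-\delta(\nu^*)$. Itô's formula then shows that the relative drift of $(M^*)^g(X^*)^s$ is
$$(s-g)r-g(1-s)\delta(\nu^*)+s(1-g)\,\phi^*\!\cdot\theta-\tfrac12s(1-s)|\phi^*|^2-\tfrac12g(1-g)u^*\le C-cu^*.$$
So $(M^*_t)^g(X^*_t)^s\exp(c\int_0^tu^*-Ct)$ is a supermartingale. By (3.2), $(M^*_\tau)^g(X^*_\tau)^s\ge(m/\lambda^*)^g$, and the claim follows. ∎

## 4 Auxiliary Barrier Equation and Moment Bounds

Beyond $c_\alpha$, the range of the weight matters. Lemmas 4.1 and 4.2 give a local estimate, which we apply under Assumption 2 in Proposition 4.1 and under Assumption 3 in Proposition 4.2.

In the two lemmas, $a$ is any positive number. Define
$$L(a,c)=\int_{-\infty}^\infty\frac{dg}{\max\{g^2-g+2c,\ g^2-ag\}}\tag{4.1}$$
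when the denominator is positive, that is, when $2c>\max_{0\le g\le a}g(1-g)$. Otherwise put $L(a,c)=\infty$. The map $c\mapsto L(a,c)\in(0,\infty]$ is continuous and nonincreasing, and $L(1,c)=2\pi/\sqrt{(8c-1)_+}$.

**Lemma 4.1.** *Suppose $L(a,c)<\infty$, and let $f$ solve*
$$f''+\max\{2cf-f',\,-af'\}=\varkappa,\qquad f(0)=0,\quad f'(0)=1.\tag{4.2}$$
*For small $|\varkappa|$, the function $f$ has a first positive zero. This zero is simple and tends to $L(a,c)$ as $\varkappa\to0$.*

*Proof.* Let $\varkappa=0$. While $f>0$, the ratio $g=f'/f$ satisfies $g'=-\max\{g^2-g+2c,\,g^2-ag\}$. It therefore runs from $+\infty$ to $-\infty$ in time $L(a,c)$, and $f$ vanishes at that time. The zero is simple by uniqueness for the Lipschitz equation (4.2). Continuous dependence on $\varkappa$ finishes the proof. ∎

**Lemma 4.2.** *Let $0<L<L(a,c)$ and $C_0>0$. There are $\varepsilon,C>0$ with the following property. Let $t-s\le\varepsilon$, and let $\xi$ be a bounded process on $[s,t]$ with*
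$$d\xi=Z\cdot dW-\tfrac12\Theta\,dt,\qquad \xi_t\in[-L,0].$$
*If progressively measurable processes $u,v\ge0$ satisfy*
$$\big||Z|^2-u-v\big|+|\Theta-u-av|\le C_0(1+|Z|),$$
*then $\mathbb E[\exp(c\int_s^tu)\mid\mathcal F_s]\le C$.*

*Proof.* Increasing $c$ if necessary, assume $L(a,c)<\infty$. We have $|\Theta|\le C_1(1+|Z|^2)$, so the processes $\exp(\pm C_1\xi_{t'}+C_1^2t'/2)$ are bounded submartingales. Hence $\xi$ stays in $[-L-C_1\varepsilon,C_1\varepsilon]$.

For small $\varepsilon$ and small $\varkappa<0$, a translate $f$ of the solution of (4.2) is positive on this interval. Twice the drift of $f(\xi)e^{c\int u}$, divided by $e^{c\int u}$, is at most
$$(f''-f'+2cf)u+(f''-af')v+C(1+|Z|)\le-|\varkappa||Z|^2+C(1+|Z|)\le Cf(\xi).$$
So $f(\xi_{t'})\exp(c\int_s^{t'}u-Ct')$ is a nonnegative supermartingale. Since $f$ is bounded above and away from zero, the claim follows. ∎

We will use two standard facts.

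**(F1)** Suppose $\int k\,d\bar W$ has BMO norm at most $C_0$. Then its stochastic exponential defines a probability $\mathbb Q$, with $d\mathbb Q/d\mathbb P\in L^{1+\varepsilon}(\mathbb P)$ and $d\mathbb P/d\mathbb Q\in L^{1+\varepsilon}(\mathbb Q)$. Also $\int k^2dt$ has all moments. The number $\varepsilon>0$ and all these bounds depend only on $C_0$ (Kazamaki, 1994, Chapters 2–3).

**(F2)** If $\beta$ is bounded and $w$ is Lipschitz, the martingale $\mathbb E[w(Y_t)\mid\mathcal F_\cdot]$ has an integrand bounded by $C\operatorname{Lip}(w)$. This follows from the Clark–Ocone formula and the moment bounds for the derivative of the flow of $Y$.

### 4.1 Arbitrary constraints with $\gamma=1$

For $\gamma=1$ we use the BSDE of Hu, Imkeller and Müller (2005):
$$d\xi=z\,d\bar W-F(Y,z)\,dt,\qquad \xi_\tau=\log h(Y_\tau),\tag{4.3}$$
$$F(y,z)=\tfrac12z^2+\alpha r(y)+\alpha\max_{\phi\in\sigma(y)^{\mathsf T}K}\big\{\phi\cdot(\theta(y)+zq)-\tfrac R2|\phi|^2\big\}.$$
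The maximizer $\phi^*$ is the projection of $(\theta+zq)/R$ onto $\sigma^{\mathsf T}K$, so $|\phi^*|+|\pi^*|\le C(1+|z|)$. In particular $|F(y,z)-F(y,z')|\le C(1+|z|+|z'|)|z-z'|$.

By Kobylanski (2000), (4.3) has a bounded solution. The BMO norm of $\int z\,d\bar W$ is controlled by $\|\xi\|_\infty$ and the growth constant of $F$. Linearizing $F$ and using (F1), the difference of two bounded solutions is a martingale under an equivalent measure. This gives uniqueness and comparison.

Put $\theta^*=R\phi^*-zq$ and $\eta^*=\sqrt{1-|q|^2}\,z$. The projection inequality is the first condition in (3.1). Itô's formula gives $d((X^*)^\alpha e^\xi)=(X^*)^\alpha e^\xi\,\psi\cdot dW$, and this process is a martingale by (F1). So (3.1) holds with $\lambda^*=e^{\xi_0}$, and these formulas describe the dual optimizer.

**Proposition 4.1.** *Let $\gamma=1$ and let Assumption 2 hold. If $\log(1/m)<L(a,c)$, then $\mathbb E\exp(c\int_0^\tau u^*dt)<\infty$.*

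*Proof.* Let $w(t,Y_t)$ be the solution of (4.3) for $h\equiv1$. Comparison gives $\xi_t-w(t,Y_t)\in[\log m,0]$.

We claim that $w$ is Lipschitz in $y$, uniformly in $t$. Testing the maximum at $y'$ with the portfolio that is optimal at $y$ shows that
$$|F(y,z)-F(y',z)|\le C(1+z^2)|y-y'|.$$
Let $Y,Y'$ start from $y,y'$ at time $t$, and let $z^0$ be the integrand of $w(\cdot,Y)$. Linearization gives a measure $\mathbb Q$ as in (F1) such that
$$|w(t,y)-w(t,y')|\le C\,\mathbb E^{\mathbb Q}\Big[\sup|Y-Y'|\int_t^\tau(1+(z^0)^2)\,ds\Big].$$
By Hölder's inequality, (F1) and the usual flow estimate, the right side is at most $C|y-y'|$.

Now set $v=|\theta+zq|^2-|\theta+zq-R\phi^*|^2\ge0$. Direct calculation gives
$$u^*+v=z^2+2R\,\phi^*\!\cdot\theta,\qquad 2F=z^2+2\alpha r+(a-1)v.$$
By (F2), Lemma 4.2 applies on every short interval $[s,t]$ to $\xi-\mathbb E[w(t,Y_t)\mid\mathcal F_\cdot]$, with $u=u^*$ and with $C_0$ independent of the interval. Cover $[0,\tau]$ by finitely many such intervals and condition successively. ∎

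### 4.2 Compact constraints with general $\gamma$

For $0<\gamma<1$ the modified utility is not homogeneous, and (4.3) is unavailable. The following lemma, proved in Appendix A.2, takes its place.

**Lemma 4.3.** *Under Assumption 3:*

*(i) $\Psi$ has a fixed point in $C_b^+(\mathbb R)$. Every such fixed point $A^*$ is Lipschitz and bounded away from zero, and $\|A^*\|_\infty\to0$ as $\rho\to\infty$.*

*(ii) The process $\psi-(\bar q\cdot\psi)\bar q$ is bounded.*

*(iii) For every $\varepsilon\in(0,\tau)$, the variable $\int_0^{\tau-\varepsilon}|\psi|^2dt$ has exponential moments of all orders.*

Recall that $\omega=\max(|q|^2,1-|q|^2)$.

**Proposition 4.2.** *Let Assumption 3 hold. Suppose $e^{-L}h_0\le h\le h_0$ for a Lipschitz function $h_0$ and some $0<L<L(1,c\omega)$. Then (3.3) holds.*

*Proof.* Choose $c'>c\omega$ with $L<L(1,c')$, and put
$$G_t=(X^*_t)^\alpha\,\mathbb E[h_0(Y_\tau)\mid\mathcal F_t]+(1-\gamma)(X^*_t)^p\,\mathbb E[A^*(Y_\tau)\mid\mathcal F_t].$$
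The process $\phi^*$ is bounded. By (F2) and Lemma 4.3(i), $\log G$ therefore has bounded drift and volatility. Also $\xi=\log(N/G)$ is bounded, and $\xi_\tau\in[-L,0]$.

Apply Lemma 4.2 on $[\tau-\varepsilon,\tau]$ with $a=1$, $u=|\psi|^2$ and $v=0$. Together with Lemma 4.3(iii), it gives $\mathbb E\exp(c'\int_0^\tau|\psi|^2dt)<\infty$. By Lemma 4.3(ii), both $c|\theta^*|^2$ and $c(\eta^*)^2$ are at most $c'|\psi|^2+C$. ∎

## 5 Constructive Arguments for the Lower Bounds

### 5.1 An explicit weight

Let $\Lambda(y)=\exp(\exp(y^3))$ and
$$h(y)=\frac{1+m}2+\frac{1-m}2\tanh\big(\Lambda(y)\sin\Lambda(y)\big).\tag{5.1}$$

**Proposition 5.1.** *Let Assumption 3 hold and let $h$ be given by (5.1). Then (3.3) fails in each of the following cases:*

*(a) $\gamma=1$ and $\log(1/m)\ge L(1,c\omega)$;*

*(b) $\gamma<1$, $|q|<1$, $\log(1/m)>L(1,c\omega)$, and $\rho$ is sufficiently large.*

*Proof.* For a large integer $k$, put $\varepsilon=1/\Lambda(k)$, $s=\tau-\varepsilon$ and $T=\exp(k^{5/2})$. No constant below depends on $k$. Let $E_k=\{k+1\le Y_s\le k+2\}$. In case (b), intersect this event with $\{|\log X^*_s|\le C_1\}$, where $C_1$ is chosen in Step 1.

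*Step 1: $\mathbb P(E_k)\ge e^{-Ck^2}$.* Change the drift of $\bar W$ in case (a), and of $W_2$ alone in case (b), so that under the new measure $\mathbb Q$
$$Y_t=y+(k+\tfrac32-y)t/s+\beta\bar W^{\mathbb Q}_t,\qquad t\le s.$$
The Girsanov kernel has linear growth, and the relative entropy satisfies $H(\mathbb Q|\mathbb P)\le Ck^2$. In case (b), $W_1$ remains a Brownian motion and $\phi^*$ is bounded. So a large $C_1$, independent of $\rho$, gives $\mathbb Q(E_k)\ge c_1>0$. The claim follows from the entropy inequality
$$\mathbb Q(E_k)\log(1/\mathbb P(E_k))\le H(\mathbb Q|\mathbb P)+\log2.$$

In Steps 2–4 we work on $E_k$, and $\mathbb P_s,\mathbb E_s$ denote conditioning on $\mathcal F_s$.

*Step 2: the weight is nearly two-valued.* By Pinsker's inequality, the law of $Y_\tau$ is within $Ck\sqrt\varepsilon$ in total variation of the normal law with mean $Y_s$ and variance $\beta^2\varepsilon$. That normal law gives mass at most $C\varepsilon$ to $(-\infty,k)$.

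Its density is unimodal and at most $C/\sqrt\varepsilon$. On $[k,\infty)$, the function $1/\Lambda'$ decreases and is at most $\varepsilon$. So the image under $\Lambda$ of the normal law restricted to $[k,\infty)$ has a density of total variation at most $C\sqrt\varepsilon$. The periodization of a density differs from its mean by at most this variation. Hence $\Lambda(Y_\tau)$ modulo $2\pi$ is within $Ck\sqrt\varepsilon$ of uniform.

Let $\bar h=1$ where $\sin\Lambda>0$, and $\bar h=m$ elsewhere. If $Y_\tau\ge k$ and $|\sin\Lambda(Y_\tau)|\ge\sqrt\varepsilon$, then $|h-\bar h|(Y_\tau)\le e^{-2/\sqrt\varepsilon}$. Therefore
$$\tfrac13\le\mathbb P_s(\bar h(Y_\tau)=1)\le\tfrac23,\qquad \mathbb E_s\,(h-\bar h)^2(Y_\tau)\le Ck\sqrt\varepsilon.\tag{5.2}$$

*Step 3: an exit time.* Put $\varsigma=(1-\gamma)A^*(Y_s)(X^*_s)^{-\alpha\gamma}$ and
$$\Gamma_t=\varsigma+\mathbb E[\bar h(Y_\tau)\mid\mathcal F_t],\qquad d\Gamma=\Gamma\chi\,d\bar W,\qquad S=\int_s^\tau\chi^2dt.$$
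The interval $(\log(m+\varsigma),\log(1+\varsigma))$ has length $\ell\ge L(1,c\omega)$. In case (b) this follows from Lemma 4.3(i) for large $\rho$. The process $\log\Gamma$ ends at an endpoint of this interval. By (5.2), it starts at a distance from both endpoints that is bounded below.

By the Dambis–Dubins–Schwarz theorem, $S$ is at least the exit time from the interval of a Brownian motion with drift $-1/2$. On $(0,\ell)$, this motion has the Dirichlet eigenfunction $e^{x/2}\sin(\pi x/\ell)$, with decay rate $\frac18+\frac{\pi^2}{2\ell^2}\le c\omega$. Optional stopping gives $\mathbb P_s(S>t)\ge c_2e^{-c\omega t}$. Integrating,
$$\mathbb E_s\,e^{c\omega(S\wedge T)}\ge c_3T.\tag{5.3}$$

*Step 4: transfer to the optimizer.* Let $\tilde N=N/(X^*_s)^\alpha$. By (3.1), (5.2), the boundedness of $\phi^*$ and the Lipschitz property of $A^*$,
$$\mathbb E_s(\tilde N_\tau-\Gamma_\tau)^2\le Ck\sqrt\varepsilon.$$
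Apply Doob's inequality, Itô's isometry and Markov's inequality. Outside an event of conditional probability at most $Ck\varepsilon^{1/4}$,
$$\sup_{[s,\tau]}|\tilde N-\Gamma|+\|\tilde N\psi-\Gamma\chi\bar q\|_{L^2[s,\tau]}\le\varepsilon^{1/8}.$$
Since $\Gamma\ge m$, this implies $\|\psi-\chi\bar q\|_{L^2[s,\tau]}\le C\varepsilon^{1/8}(1+\sqrt S)$.

Let $I=\int_s^\tau|\theta^*|^2dt$ if $\omega=|q|^2$, and $I=\int_s^\tau(\eta^*)^2dt$ otherwise. By (3.2),
$$\sqrt I\ge\sqrt{\omega S}-C\varepsilon^{1/8}(1+\sqrt S).$$
The right side increases in $S$, so we may replace $S$ by $S\wedge T$. As $\varepsilon^{1/8}T\to0$, we get $I\ge\omega(S\wedge T)-1$ outside the exceptional event. With Step 1 and (5.3),
$$\mathbb E\,e^{cI}\ge e^{-Ck^2-c}\big(c_3T-Ck\varepsilon^{1/4}e^{cT}\big)\longrightarrow\infty.$$
Thus one of the two moments in (3.3) is infinite. ∎

### 5.2 A market in which the constraint switches

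**Proposition 5.2.** *Let $\gamma=1$, $\tau>0$ and $\log(1/m)>L(a,c)$. There is a model satisfying Assumptions 1 and 2, with $n=1$, $q=1$, $K=[-1,1]$, smooth coefficients and a smooth weight, in which $\mathbb E\exp(c\int_0^\tau|\theta^*|^2dt)=\infty$.*

*Proof.* After rescaling time, we may take $\tau=10$. Write $W$ for $W_1$. Let $\mu=r$ be a positive constant, and let
$$Y_0=0,\qquad b\equiv1,\qquad \sigma(y)=D\sqrt{1+y^2}.$$
We will choose $D$, $\beta$ and $h$. Subtracting $\alpha r(\tau-t)$ from $\xi$ in (4.3), we have $\xi\in[\log m,0]$ and
$$|\theta^*|=\ell(Y,z):=(|z|-R\sigma(Y))_+,\qquad F=\tfrac12\ell^2+\tfrac a2(z^2-\ell^2).\tag{5.4}$$
When information about $h(Y_\tau)$ arrives slowly, the constraint is slack and $F=az^2/2$. When it arrives in a short burst, the constraint binds and $F$ is close to $z^2/2$. We use $\beta$ to control this speed.

*Step 1: two elementary moves.* Translate a solution $f$ of (4.2) with small $\varkappa>0$. By Lemma 4.1, we obtain an open interval $I\subset(\log m,0)$ such that $I_0=I\cap\{f\ge0\}$ is a compact interval with $f>0$ in its interior. Let $x_0$ maximize $f$ on $I_0$. The open sets
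$$O_1=I\cap\{f''-f'+2cf>\varkappa/2\},\qquad O_2=I\cap\{f''-af'>\varkappa/2\}$$
cover $I$. Choose $\chi_i\in C_c^\infty(O_i;[0,1])$ with $\max(\chi_1,\chi_2)=1$ on $I_0$. Put $a_1=1$, $a_2=a$ and
$$\mathsf T_i(x,w)=x+a_i^{-1}\log(1+\varsigma\chi_i(x)w),\qquad x\in I,\ |w|\le2.$$
Fix $\varsigma\in(0,1/4]$ so small that $\mathsf T_i(x,w)\in O_i$ whenever $\chi_i(x)\ne0$, and $|\chi_2(\mathsf T_1(x,w))-\chi_2(x)|\le1/2$. For $j>2$, define $a_j,\chi_j,O_j,\mathsf T_j$ by the parity of $j$.

*Step 2: an ideal process.* Fix an integer $J\ge1$ and $d\in(0,1/8]$, and put $t_j=(j-1)/(2J)$. For $1\le j\le2J$, choose a nonnegative $\varphi_j\in C_c^\infty(t_j,t_{j+1})$ with $\int\varphi_j^2=1$ and
$$\int\varphi_j\le d\quad(j\text{ odd}),\qquad \varphi_j\le2\sqrt J\quad(j\text{ even}).$$
Set $e_j(t)=d+(1-d)\int_0^t\varphi_j^2$ and $\beta_j=\varphi_j\sqrt{(1-d)/e_j}$, so that $\beta_j^2=e_j'/e_j$. For any $\mathcal F_{t_j}$-measurable phase $U_j$, define
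$$w^j_t=\sqrt{e_j(t)}\cos\Big(U_j+\int_{t_j}^t\beta_j\,dW\Big)-\sqrt d\cos U_j,\qquad t_j\le t\le t_{j+1}.$$
This is a martingale starting at zero. It is bounded by $2$, and its integrand is bounded by $\varphi_j$. Since $\int\beta_j^2=\log(1/d)$, its conditional terminal variance is at least $\frac12-\frac12d^2-d\ge\frac14$.

Let $\hat\xi_0=x_0$ and $\hat\xi_t=\mathsf T_j(\hat\xi_{t_j},w^j_t)$ on $[t_j,t_{j+1}]$. Keep $\hat\xi$ constant after time $1$. During stage $j$,
$$d\hat\xi=\hat z\,dW-\tfrac12a_j\hat z^2dt,\qquad |\hat z|\le\varphi_j/(2a_j).\tag{5.5}$$
Let $\hat S_t$ be the integral of $\hat z^2$ over the odd stages up to time $t$.

At each time, either $\hat z=0$ or $\hat\xi\in O_j$. So the drift of $e^{c\hat S}f(\hat\xi)$ is at least $\frac\varkappa4e^{c\hat S}\hat z^2$. By the variance bound, there is $c_1>0$, independent of $J$, $d$ and the phases, such that
$$\mathbb E\big[e^{c\hat S_{t_{j+1}}}f_+(\hat\xi_{t_{j+1}})\mid\mathcal F_{t_j}\big]\ge\big(1+c_1\chi_j(\hat\xi_{t_j})^2\big)\,e^{c\hat S_{t_j}}f_+(\hat\xi_{t_j}).$$
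Suppose an odd stage starts in $I_0$. Then either $\chi_1=1$ at its start, or $\chi_2\ge1/2$ at the start of the next stage. Iterating over pairs of stages and using $f_+\le f(x_0)$ on $I$ gives
$$\mathbb E\,e^{c\hat S_1}\ge(1+c_1/4)^J.\tag{5.6}$$
Choose $D$ so that $D^2\log(1+c_1/4)=2$.

*Step 3: one block of the market.* Given a large $\bar y$, put $J=\lfloor D^2(\bar y-1)^2\rfloor$. On the block $[\bar y-1,\bar y+11]$ define, for small $\varepsilon>0$,
$$\beta(y)=\varepsilon^{2J+1}+\sum_{j=1}^{2J}\varepsilon^j\beta_j(y-\bar y),\qquad \log h(y)=x_{2J}(y),$$
where $x_0(y)=x_0$ and $x_j(y)=\mathsf T_j(x_{j-1}(y),\cos(y/\varepsilon^j))$. For small $\varepsilon$ we have $0<\beta\le1$ and $|\beta'|\le1$ on the block.

Suppose $Y$ reaches $\bar y$ by time $8$. Condition on the past at that moment and restart the clock, so that the remaining horizon is some $\tau'\in[2,10]$. In Steps 3 and 4, limits are in conditional probability, as $\varepsilon\to0$ and then $d\to0$, with $\bar y$ fixed. They are uniform in $\tau'$ and in the values of $\beta$ and $h$ outside the block.

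As $\varepsilon\to0$, we have $\sup_{t\le\tau'}|Y_t-\bar y-t|\to0$. In particular $Y$ stays in the block with probability tending to one. Use the phases $U_j=\varepsilon^{-j}(Y_{t_j}+\tau'-t_j)$ in Step 2. With probability tending to one, after time $t_j$ the process $Y-\bar y$ stays to the right of the supports of $\beta_1,\dots,\beta_{j-1}$. Hence
$$\varepsilon^{-j}Y_{\tau'}-U_j=\int_{t_j}^{\tau'}\varepsilon^{-j}\beta(Y_t)\,dW_t\longrightarrow\int_{t_j}^{t_{j+1}}\beta_j\,dW\qquad(\varepsilon\to0).$$
So $|\cos(Y_{\tau'}/\varepsilon^j)-w^j_{t_{j+1}}|\le\sqrt d+o(1)$. The maps $\mathsf T_j$ are Lipschitz, and therefore
$$\log h(Y_{\tau'})-\hat\xi_{\tau'}\to0.\tag{5.7}$$

*Step 4: the optimizer follows the ideal process.* While $Y$ is in the block, (5.5) gives $|\hat z|\le R\sqrt J\le R\sigma(Y)$ in even stages, so $\ell(Y,\hat z)=0$ there. In odd stages,
$$0\le\hat z^2-\ell(Y,\hat z)^2\le R\sigma(Y)\varphi_j,$$
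and $\int\varphi_j\le d$. Let $E=F(Y,\hat z)-\frac12a_j\hat z^2$ during stage $j$, and $E=0$ after time $1$. By (5.4),
$$\int_0^{\tau'}|E|\,dt\to0,\qquad \int_0^{\tau'}\ell(Y,\hat z)^2dt-\hat S_1\to0.\tag{5.8}$$
Both $\int|E|\,dt$ and $\hat S_1$ are always bounded by $CJ$.

The difference $\Delta=\xi-\hat\xi$ satisfies
$$d\Delta=(z-\hat z)(dW-k\,dt)-E\,dt,\qquad |k|\le C(|z|+|\hat z|).$$
Both $\xi$ and $\hat\xi$ lie in $[\log m,0]$ and have drifts bounded by a fixed multiple of their squared volatilities. So the BMO norm of $\int k\,dW$ is bounded in terms of $\alpha$ and $m$.

Under the measure $\mathbb Q$ of (F1), $\Delta+\int E\,dt$ is a bounded martingale. By (5.7), (5.8) and (F1),
$$\mathbb E^{\mathbb Q}\int_0^{\tau'}(z-\hat z)^2dt\le\mathbb E^{\mathbb Q}\Big(\Delta_{\tau'}+\int_0^{\tau'}E\,dt\Big)^2\to0.$$
Using (F1) again, $\int(z-\hat z)^2dt\to0$ in $\mathbb P$-probability. Since $\ell$ is $1$-Lipschitz in $z$, we get $\int_0^{\tau'}|\theta^*|^2dt-\hat S_1\to0$. As $\hat S_1$ is bounded, (5.6) lets us fix $d$ and $\varepsilon$ so that, conditionally,
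$$\mathbb E\exp\Big(c\int_0^{\tau'}|\theta^*|^2dt\Big)\ge\tfrac12(1+c_1/4)^J\ge c_2e^{2(\bar y-1)^2}.\tag{5.9}$$
Here $c_2>0$ does not depend on $\bar y$.

*Step 5: assembling the blocks.* Put $y_0=0$ and place blocks at points $y_k\ge y_{k-1}+16$, $k\ge1$, chosen inductively. Set $\beta=h=1$ at distance more than one from all blocks, and interpolate with a fixed smooth cutoff. Then $0<\beta\le1$, $\beta'$ is bounded and $m\le h\le1$. So Assumptions 1 and 2 hold.

We bound the probability of reaching $y_k$ by time $8$ in three parts.

- The probability $p_k$ of reaching $y_{k-1}+13$ by time $1$ is positive. It depends only on the earlier blocks.
- From there, $Y$ reaches $y_k-2$ within one time unit with probability at least $e^{-y_k^2}$, if $y_k$ is large. Indeed $\beta=1$ on $[y_{k-1}+12,y_k-2]$, and for a standard Brownian motion $B$, reflection gives $\mathbb P(B_1\ge y_k,\ \min_{[0,1]}B>-1)=\mathbb P(y_k\le B_1\le y_k+2)$.
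- From $y_k-2$, it reaches $y_k$ within six time units with probability at least $1-6/16$. This is Chebyshev's inequality with $b=1$ and $\beta\le1$.

By (5.9),
$$\mathbb E\exp\Big(c\int_0^\tau|\theta^*|^2dt\Big)\ge\tfrac12c_2\,p_k\,e^{2(y_k-1)^2-y_k^2}.$$
Choose $y_k$ so that the right side exceeds $k$, and then choose $d$ and $\varepsilon$ for that block. Later blocks do not affect this bound. It therefore holds for every $k$, and the expectation is infinite. ∎

## 6 Main Results on Dual Attainment

Fix $\alpha\in(-\infty,0)\cup(0,1)$ and $\tau>0$. Recall $c_\alpha$ from (1.1), $L$ from (4.1), and $a=1/(1-\alpha)$.

**Theorem 6.1** (the universal exponent).

*(i) If $0<c<c_\alpha$, then $(\mathrm D_c)$ has a unique minimizer in every model satisfying Assumption 1.*

*(ii) If $c>c_\alpha$, there is such a model, with $\gamma=1$ and smooth data, in which $(\mathrm D_c)$ has no minimizer. If $c>1/8$, there is one for every $\gamma\in[0,1]$.*

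*Proof.* Part (i) follows from Propositions 3.2 and 3.3. If $c>c_\alpha$, then $L(a,c)<\infty$, so Propositions 5.2 and 3.2 apply for small $m$. If $c>1/8$, use Proposition 5.1 with constant coefficients, $q=0$, small $m$ and large $\rho$. ∎

**Theorem 6.2** (the threshold over all constraints). *Let $\gamma=1$ and $c>0$. Consider the models satisfying Assumptions 1 and 2 with a given $m$.*

*(i) If $\log(1/m)<L(a,c)$, then $(\mathrm D_c)$ has a minimizer in all of them.*

*(ii) If $\log(1/m)>L(a,c)$, then it has no minimizer in one of them.*

*The Novikov threshold $L(a,1/2)$ equals (1.2) and is strictly less than $2\pi/\sqrt3$.*

*Proof.* Combine Propositions 3.2, 4.1 and 5.2. At $c=1/2$, the two quadratics in (4.1) cross at $g=1-1/\alpha$. The half-line on which $g^2-ag$ is larger contributes $a^{-1}|\log(1-a+a^2)|$. The other half-line contributes the first two terms of (1.2). The strict inequality holds because $\int_{\mathbb R}dg/(g^2-g+1)=2\pi/\sqrt3$. ∎

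**Theorem 6.3** (the threshold in a given market). *Fix a market and a constraint satisfying Assumptions 1 and 3. For $c>0$ put*
$$m_c=\exp\Big(-\frac{2\pi}{\sqrt{8c\omega-1}}\Big)\ \text{ if }8c\omega>1,\qquad m_c=0\ \text{ otherwise}.$$

*(i) If $m>m_c$, then $(\mathrm D_c)$ has a minimizer for all admissible $\gamma$, $\rho$ and $h$. For a uniformly continuous weight, this holds for every $m$.*

*(ii) If $\gamma=1$ and $m\le m_c$, then $(\mathrm D_c)$ has no minimizer for the weight (5.1).*

*(iii) If $\gamma<1$, $|q|<1$ and $m<m_c$, then $(\mathrm D_c)$ has no minimizer for the weight (5.1) once $\rho$ is sufficiently large.*

*Proof.* We use Proposition 3.2 throughout. For (i), take $h_0=1$ in Proposition 4.2. A uniformly continuous weight is a uniform limit of Lipschitz functions, so for such a weight $L$ can be taken arbitrarily small. Parts (ii) and (iii) follow from Proposition 5.1. ∎

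**Remark 6.1.** For $\gamma=1$, the function $\Phi(\cdot,y)$ is a power up to an additive term. The minimization over $(\nu,\eta)$ then does not depend on $\lambda$. Theorem 6.3(ii) thus contradicts Proposition 5.4 of [WYY], and the dual minimizers used in their Theorem 6.1 need not exist in the stated classes. Replacing $1/2$ by any $c\in(0,c_\alpha)$ restores attainment. We do not dispute their formula for the value function. Our examples also say nothing against Wang, Yan and Yu (2024a), whose dual class is defined by the martingale property.

**Remark 6.2.** We do not settle the following cases: equality in Theorem 6.2; $m=m_c$ with $\gamma<1$; and $c=c_\alpha$ under Assumption 1 alone. For $\alpha<-1$, we have shown that $c_\alpha$ is sharp only at $\gamma=1$.

## 7 Numerical Illustrations

The table evaluates (1.1) and the Novikov threshold of Theorem 6.2.

| $\alpha$ | $-3$ | $-1$ | $0.5$ | $0.9$ | $\to1$ |
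|---|---|---|---|---|---|
| $c_\alpha$ | $3/32$ | $1/8$ | $1/8$ | $1/8$ | $1/8$ |
| $e^{-L(a,1/2)}$ | $0.0293$ | $0.0274$ | $0.0281$ | $0.0511$ | $0.0891$ |

The constrained two-asset market in the numerical section of [WYY] satisfies Assumption 3, with $\gamma=1$ and $q=(0.25,0.10)$. There $\omega=0.9275$ and $m_{1/2}\approx0.0220$. Their weight is Lipschitz, so their example does have a minimizer in the Novikov class. In the same market, the weight (5.1) with $m=0.02$ has none.

## Appendix A. Technical Proofs

### A.1 Proof of Proposition 3.1

Write $U(x)=h_{A^*}(x,Y_\tau)$, and let $B$ be the wealth process of $\pi=0$. Itô's formula gives
$$\mathbb E X_\tau^s\le e^{\zeta(s)\tau},\qquad 0<s<1.\tag{A.1}$$
So $V$ is finite and terminal wealths are bounded in probability. For $\alpha>0$, the variables $U(X_\tau)$ are also uniformly integrable.

*An optimal terminal value.* The set of wealth processes is convex. By Lemma A1.1 of Delbaen and Schachermayer (1994), any sequence of nonnegative random variables has forward convex combinations that converge a.s. in $[0,\infty]$. We thus obtain a maximizing sequence with $X^k_\tau\to\Xi<\infty$ a.s. Uniform integrability for $\alpha>0$, or Fatou's lemma for $\alpha<0$, gives $\mathbb EU(\Xi)\ge V$.

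For $t\in(0,1)$, the variables $U((1-t)X^k_\tau+tB_\tau)$ are uniformly integrable. Hence $\mathbb EU((1-t)\Xi+tB_\tau)\le V$. Letting $t\downarrow0$, concavity gives $\mathbb EU(\Xi)=V$, and $U'(0+)=\infty$ gives $\Xi>0$ a.s. Since $U$ has constant sign, $U(X^k_\tau)\to U(\Xi)$ in $L^1$.

*An optimal portfolio.* The portfolio $(\pi^j+\pi^k)/2$ has terminal wealth $G_{jk}e^{Q_{jk}}$, where
$$G_{jk}=\sqrt{X^j_\tau X^k_\tau},\qquad Q_{jk}=\tfrac18\int_0^\tau|\phi^j-\phi^k|^2dt.$$
Now $G_{jk}\to\Xi$ and $\mathbb EU(G_{jk})\to V$, whereas $\mathbb EU(G_{jk}e^{Q_{jk}})\le V$. As $U$ is strictly increasing, $Q_{jk}\to0$ in probability. Thus $\pi^k$ converges in $L^2[0,\tau]$, in probability, to a $K$-valued portfolio $\pi^*$ with $X^*_\tau=\Xi$.

*The dual pair.* The variable $\Xi U'(\Xi)$ is integrable. Define $N_t=\mathbb E[\Xi U'(\Xi)\mid\mathcal F_t]$ and write $dN=N\psi\cdot dW$ with $\psi=(\psi_1,\psi_2)$. Put
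$$\lambda^*=N_0,\qquad \nu^*=\sigma(\phi^*-\psi_1-\theta),\qquad \eta^*=\psi_2.$$
For any wealth process $X$, differentiate $\mathbb EU(\Xi+t(X_\tau-\Xi))$ at $t=0$. The difference quotients are monotone in $t$, and for $t\le1/2$ they are bounded below by the integrable variable $2(U(\Xi/2)-U(\Xi))$. We obtain
$$\mathbb E[N_\tau X_\tau/X^*_\tau]\le N_0.\tag{A.2}$$
By Itô's formula, $NX/X^*$ has relative drift $(\pi^*-\pi)\cdot\nu^*$.

Fix $\pi_0\in K$. Take $\pi=\pi_0$ where $(\pi^*-\pi_0)\cdot\nu^*>0$, up to a localizing stopping time, and $\pi=\pi^*$ elsewhere. The ratio $X/X^*$ is constant after that time. So (A.2) forces $(\pi^*-\pi_0)\cdot\nu^*\le0$ almost everywhere. Letting $\pi_0$ range over a countable dense subset of $K$ gives $\delta(\nu^*)=-\pi^*\!\cdot\nu^*$. Then $\lambda^*M^*X^*$ and $N$ solve the same linear equation, and (3.1) follows. ∎

### A.2 Proof of Lemma 4.3

Under Assumption 3, $\phi$ is bounded uniformly over all portfolios. So wealth has uniformly bounded moments of every real order. Let $\mathcal V(t,x,y)$ be the value function for the utility $h_A$, started at time $t$.

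*Step 1: regularity in the factor.* We use a coupling by change of measure, as in Arnaudon, Thalmaier and Wang (2006). Let $t\le\tau-\varepsilon$ and $|y-y'|\le1$, and let $Y$ start from $(t,y)$. Put
$$Y'_s=Y_s+(y'-y)\frac{\tau-s}{\tau-t},\qquad k_s=\frac1\beta\Big(b(Y_s)-b(Y'_s)-\frac{y'-y}{\tau-t}\Big).$$
Then $|k|\le C_\varepsilon|y-y'|$, and $Y'$ solves the factor equation driven by $W'=W+\bar q\int k\,ds$. This is a Brownian motion under a measure $\mathbb Q$ with $\|d\mathbb Q/d\mathbb P-1\|_{L^2}\le C_\varepsilon|y-y'|$. It generates the same filtration as $W$, because $k_s$ is a function of $(s,Y'_s)$.

Use the same portfolio in both systems. The terminal log-wealths differ by $O(|y-y'|)$ in every $L^j$, $j<\infty$, and $Y'_\tau=Y_\tau$. Therefore
$$|\mathcal V(t,x,y)-\mathcal V(t,x,y')|\le C_\varepsilon\,(x^\alpha+\|A\|_\infty x^p)\,|y-y'|.\tag{A.3}$$

*Step 2: proof of (i).* The operator $\Psi$ is monotone and satisfies
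$$\|\Psi(A)\|_\infty\le C+e^{-(\rho-(\zeta(p)\vee0))\tau}\|A\|_\infty.$$
For $\alpha>0$ this follows from (A.1), and for $\alpha<0$ from the choice $\pi=0$. So the iterates $\Psi^j(0)$ increase and are bounded. By (A.3) they are uniformly Lipschitz. Their limit is a fixed point, since $|\Psi(A)-\Psi(A')|(y)\le C\|(A-A')(Y_\tau)\|_{L^2}$.

Any bounded nonnegative fixed point is Lipschitz by (A.3). It also satisfies
$$C^{-1}me^{-\rho\tau}\le A^*\le Ce^{-\rho\tau}(1+\|A^*\|_\infty),$$
with $C$ independent of $\rho$. This proves (i).

*Step 3: the marginal value.* Take $A=A^*$ if $\gamma<1$. If $\gamma=1$, take $A=0$, which changes neither $\pi^*$ nor $N$. Let $\varpi(x)=x^\alpha+(1-\gamma)x^p$.

The function $\mathcal V(t,\cdot,y)$ is concave. At each point it is touched from below by the payoff of an optimal portfolio, which exists by Appendix A.1. That payoff has the form $(k_1x^\alpha+k_2x^p)/\alpha$. Its coefficients are bounded above and away from zero, except that $k_2=0$ when $\gamma=1$. Hence $\mathcal V$ is differentiable in $x$, the function $\mathsf n=x\mathcal V_x$ is comparable to $\varpi(x)$, and
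$$|\mathcal V(t,x(1+s),y)-\mathcal V(t,x,y)-s\,\mathsf n(t,x,y)|\le C\varpi(x)s^2,\qquad |s|\le\tfrac12.\tag{A.4}$$
In particular $\log\mathsf n$ is Lipschitz in $\log x$, uniformly in $t\le\tau$ and $y$.

Let $\Delta=|\log(x'/x)|+|y'-y|$. For $\Delta\le1/4$, use (A.3) and (A.4) with $s=\sqrt\Delta$. For larger $\Delta$, subdivide. This gives
$$|\log\mathsf n(t,x,y)-\log\mathsf n(t,x',y')|\le C_\varepsilon(\Delta+\sqrt\Delta),\qquad t\le\tau-\varepsilon.\tag{A.5}$$
By dynamic programming, for each $t$ the continuation of $\pi^*$ is a.s. optimal from $(t,X^*_t,Y_t)$. The touching property then gives $N_t=\mathsf n(t,X^*_t,Y_t)$ a.s.

*Step 4: proof of (ii).* Let $\psi^\perp=\psi-(\bar q\cdot\psi)\bar q$ and $s<t$. Given $\mathcal F_s$, the variable $\mathsf n(t,X^*_s,Y_t)$ depends only on $\bar W$. It is therefore conditionally orthogonal to $\int_s^tN\psi^\perp\!\cdot dW$. Consequently
$$\mathbb E\Big[\int_s^tN^2|\psi^\perp|^2\,\Big|\,\mathcal F_s\Big]\le\mathbb E\big[(N_t-\mathsf n(t,X^*_s,Y_t))^2\mid\mathcal F_s\big]\le CN_s^2(t-s).$$
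Summing over finer and finer partitions shows that $\int N^2(C-|\psi^\perp|^2)\,dt$ is a submartingale. It is continuous and of finite variation, so it is nondecreasing. Thus $|\psi^\perp|^2\le C$ almost everywhere.

*Step 5: proof of (iii).* Let $s<t\le\tau-\varepsilon$, and let $\tilde Y$ solve $\dot{\tilde Y}=b(\tilde Y)$ with $\tilde Y_s=Y_s$. Given $\mathcal F_s$, the variable $|\log(X^*_t/X^*_s)|+|Y_t-\tilde Y_t|$ is sub-Gaussian at scale $C\sqrt{t-s}$. Compare $N_t$ with the $\mathcal F_s$-measurable variable $\mathsf n(t,X^*_s,\tilde Y_t)$ through (A.5). We get
$$\tfrac12\mathbb E\Big[\int_s^t|\psi|^2\,\Big|\,\mathcal F_s\Big]=\log\mathbb E[N_t\mid\mathcal F_s]-\mathbb E[\log N_t\mid\mathcal F_s]\le C_\varepsilon(t-s)^{1/4}.$$
Given $c>0$, choose intervals so short that $2cC_\varepsilon(t-s)^{1/4}\le1/2$. Expanding the exponential in iterated integrals (Khasminskii's lemma) gives $\mathbb E[\exp(c\int_s^t|\psi|^2)\mid\mathcal F_s]\le2$. Finitely many such intervals cover $[0,\tau-\varepsilon]$. ∎
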